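# Which Continuous Action Sets Admit Query-efficient Planning when the Optimal Value Function Is Linear?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a local simulator in fixed-horizon Markov decision processes whose optimal value function is linear in known features. Weisz et al. (2021b) showed that polynomially many queries suffice for a constant number of actions. Their bound says nothing about continuous control, and the known lower bounds need action sets that grow with the problem.

We let actions range over a compact set $K$ on which the one-step model depends affinely. This includes all finite action sets. We show that tractability turns on the hyperplanes that support $K$. If some polynomial vanishes on every supporting hyperplane and on no hyperplane that misses the convex hull of $K$, then polynomially many queries suffice. If a polynomial curve of supporting hyperplanes can be continued to one that misses the hull, then $2^{n^{\Omega(1)}}$ queries are needed on problems of size $n$.

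We obtain four complete dichotomies. Among them, a set defined by linear and ellipsoidal constraints is tractable exactly when it is a polytope or an ellipsoid. High-dimensional $\ell_q$ balls are tractable exactly when the conjugate exponent is an even integer. We also show that one input $a\in[-1,1]$, with transition probabilities linear in $a$ and a quadratic control cost, is already exponentially hard. All lower bounds hold when the transitions and features are known in advance.

## 1 Introduction

This paper is about planning in a large Markov decision process (MDP) through a simulator. The planner's only help is a set of $d$ state features whose span contains the optimal value function $v^\star$. Without such help, the number of queries grows exponentially with the horizon $H$ (Kearns et al., 2002). With it, and with $A$ actions, the TensorPlan algorithm of Weisz et al. (2021b) is $\delta$-optimal after $(dH/\delta)^{O(A)}$ queries. Weisz et al. (2022) showed that an exponential cost is unavoidable once $A$ grows like a small power of $d$ and $H$.

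These results suggest that the number of actions is what matters. In control, however, an action is a vector of real inputs. There are infinitely many actions, but their effects are closely related: the next step typically depends on the input affinely, or through a low-degree polynomial. Discretizing the input puts the size of the grid in TensorPlan's exponent. The known lower bounds do not apply either, because they use more and more unrelated actions as the problem grows. Even the case of one real input is undecided by this work. We therefore ask:

> *For which continuous action sets does linear realizability of $v^\star$ make planning query-efficient?*

We take the actions to be the points of a compact set $K\subset\mathbb R^m$. The mean reward and the mean next feature vector are affine in the action, with unknown coefficients that vary arbitrarily from state to state. For four families of action sets we answer the question completely (Theorem 5.1).

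| Action sets | Polynomial query complexity exactly when |
|---|---|
| An intersection of halfspaces and ellipsoids | it is a polytope or an ellipsoid |
| A piecewise polynomial curve (one input) | its convex hull is a polytope |
| The $\ell_q$ balls of all dimensions | $q/(q-1)$ is an even integer |
| All finite subsets of a semialgebraic set | the set lies in finitely many lines |

Every other case in these families is exponentially hard. Thus a disc is easy, and so is a Euclidean ball of any dimension, while half a disc is hard. So are suitable finite subsets of the circle. Removing actions can make planning exponentially harder.

The explanation is geometric. At each state, a candidate parameter defines an affine function of the action, namely its temporal difference. The Bellman equation says that this function *supports* $K$. A candidate is too optimistic when the function is negative on all of $K$. If a polynomial equation separates these two cases, then TensorPlan's generate-and-test scheme stops quickly (Theorem 4.2). TensorPlan's product over actions is this polynomial when $K$ is finite.

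The main technical work is in the other direction. We turn a single polynomial curve of hyperplanes, which first supports $K$ and then leaves it, into an exponentially hard family of MDPs (Theorem 3.1). The same construction shows that one bounded input with a quadratic cost is hard (Theorem 3.2).

Section 2 defines the problem. Section 3 gives the lower bounds and Section 4 the planner. Section 5 combines them into the dichotomies. Sections 6 and 7 discuss related work and the cases left open. Complete proofs are in the appendices.

## 2 Preliminaries

An **action set** is a compact set $K\subset\mathbb R^m$ with at least two points. By passing to its affine hull we assume that $K$ affinely spans $\mathbb R^m$, and we call $m$ its dimension.

The states of an MDP with horizon $H$ are divided into stages $1,\dots,H$, followed by a terminal state $\bot$. Action $a\in K$ at state $s$ produces a random reward in $[0,1]$ with mean $r_{sa}$, and a state of the next stage with law $P_{sa}$. We write $P_{sa}f$ for the mean of $f$ under $P_{sa}$. The expected total reward of a policy $\pi$ is $v^\pi$. The optimal value function satisfies $v^\star(\bot)=0$ and
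$$v^\star(s)=\sup_{a\in K}\{r_{sa}+P_{sa}v^\star\}.$$

### 2.1 Featurized MDPs with affine actions

A **featurized MDP** also has a map $\varphi$ from states to $\mathbb R^d$ with $\|\varphi(s)\|_2\le1$ and $\varphi(\bot)=0$. It is **$B$-realizable with misspecification $\eta_0$** if some $\theta^\star$ with $\|\theta^\star\|_2\le B$ satisfies $|v^\star(s)-\langle\varphi(s),\theta^\star\rangle|\le\eta_0$ for all $s$. When $\eta_0$ is not mentioned it is zero.

**Definition 2.1.** A featurized MDP is **$K$-affine** if, at every state $s$, the maps $a\mapsto r_{sa}$ and $a\mapsto P_{sa}\varphi$ are affine on $K$.

Every MDP with $A$ actions is $K$-affine, with $K$ the vertex set of a simplex. So are central-difference approximations of diffusions whose drift and cost are affine in the control (Kushner and Dupuis, 2001). Nonlinear dependence is covered by changing $K$. For example, quadratic dependence on one input corresponds to $K=\{(a,a^2):|a|\le1\}$.

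### 2.2 Local planning

We use the protocol of Weisz et al. (2021b). The planner knows $K,d,H,B$ and $\delta$. It is called at each state of an episode, is shown that state and its features, and must return an action. Before answering, it may query any state it has seen with any action. The simulator replies with a fresh reward, next state and next feature vector.

The planner's **query-cost** is the worst-case number of queries in an episode. It is **$\delta$-sound** for an MDP if the policy $\pi$ that it induces has $v^\pi(s)\ge v^\star(s)-\delta$ at every first-stage state $s$.

**Definition 2.2.** Let $Q_K(n)$ be the least query-cost of a planner that is $(1/n)$-sound for all $B$-realizable $K$-affine MDPs with $d,H,B\le n$. For a family $\mathcal K$ of action sets, let $Q_{\mathcal K}(n)$ be the supremum of $Q_K(n)$ over members of dimension at most $n$. A set or family is **tractable** if its complexity is $n^{O(1)}$. It is **exponentially hard** if its complexity is at least $2^{n^c}$ for some $c>0$ and all large $n$.

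**Further notation.** An affine function $g$ **supports** $K$ if $\max_Kg=0$. It **misses** $K$ if it has no zero on $\operatorname{conv}K$.

We fix $a_0,\dots,a_m\in K$ spanning a simplex of maximal volume, and let $b_j(a)$ be the barycentric coordinates of $a$. Each $|b_j(a)|$ is a ratio of simplex volumes. Hence, as in Awerbuch and Kleinberg (2008), every affine $g$ and every $a\in K$ satisfy
$$g(a)=\sum_{j=0}^mb_j(a)g(a_j),\qquad |b_j(a)|\le1.\tag{1}$$

## 3 Exponential query complexity when supporting hyperplanes escape

Our first theorem reduces hardness to a property of $K$ that mentions no states, horizon or features.

**Theorem 3.1.** *Let $g(a,x)$ be affine in $a$ and polynomial in $x\in\mathbb R$. Suppose that $g(\cdot,x)$ supports $K$ for all $x$ in a nonempty open interval, and misses $K$ for some other $x$. Then $K$ is exponentially hard.*

For example, the tangents to the arc $\{(a,a^2):|a|\le1\}$ support it, while tangents further along the parabola miss it. Hardness persists when the quadratic term appears only as a known control cost.

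**Theorem 3.2.** *There is $c>0$ such that, for all large $n$, some family of $B$-realizable MDPs with actions $a\in[-1,1]$ and $d,H,B\le n$ has the following properties.*

1. *Every state before the last stage has two successors, reached with probabilities $(1\pm a)/2$.*
2. *The mean reward is $r(s)-\rho(s)a^2$ with $\rho(s)\ge0$. The members of the family differ only in $r$.*
3. *Every planner that is $1/8$-sound for the family has query-cost at least $2^{n^c}$.*

To treat families of action sets we need a finite version of the hypothesis of Theorem 3.1. For $N\ge2$ let $X_N=\{-1,-1+2/N,\dots,1\}$, and let $X$ be the average of $N$ independent uniform signs.

**Definition 3.3.** Let $k\ge1$ and $\varepsilon\in(0,1]$. An **$(N,k,\varepsilon,\beta)$-notch** for $K$ is a function $g(a,x)$, affine in $a$ and of degree at most $k$ in $x$, such that $|g|\le1$ on $K\times X_N$ and
$$\max_{a\in K}g(a,1)\le-\varepsilon,\qquad \mathbb E\Big|\max_{a\in K}g(a,X)\Big|\le\beta .$$

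**Theorem 3.4.** *Let $K$ have dimension $m$ and an $(N,k,\varepsilon,\beta)$-notch. Then there is a family of $B$-realizable $K$-affine MDPs with $d,H,B\le(Nm/\varepsilon)^{c_k}$, where $c_k$ depends only on $k$, on which every $1/8$-sound planner has query-cost at least*
$$\frac1{2H(\beta+2^{-N})}-1 .$$
*The MDPs share a finite state space, a feature map and a transition kernel that is affine in the action. The bound holds even if the planner knows these and may query any state.*

We sketch the proof here. Appendix A proves all three theorems.

*Proof sketch.* A vector $z\in\{\pm1\}^N$ is hidden. We label each state by the function of $z$ that is to be its optimal value, up to a known rescaling. The first label is the constant $1$. An episode consists of $N$ rounds, each with three phases.

1. The agent spells out a guess $w$ of $z$. The label becomes a function that has a peak at $z=w$ and is nearly flat elsewhere.
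2. The notch removes the peak. This requires a reward that depends on $z$, but the reward is negligible for most $z$.
3. The agent spells out a second guess, which is substituted into the label. This lowers the degree of the label to one, so the number of features does not grow from round to round.

Each round halves the range of the label, so the last reward reveals almost nothing. An agent that knows $z$ collects the rewards of the second phase. An agent with few queries never finds them. ∎

Taking $N=\lfloor n^{c'}\rfloor$ for a small constant $c'>0$ gives the following.

**Corollary 3.5.** *Suppose that, for a fixed $k$ and all large $N$, some member of $\mathcal K$ of dimension $N^{O(1)}$ has an $(N,k,N^{-O(1)},e^{-\Omega(N)})$-notch. Then $\mathcal K$ is exponentially hard.*

## 4 Efficient planning from a polynomial certificate

Let $C=1+2B$. For $\|\theta\|_2\le B$, define the normalized temporal difference and the Bellman residual by
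$$g_s(a,\theta)=\frac{r_{sa}+\langle P_{sa}\varphi-\varphi(s),\theta\rangle}{C}\in[-1,1],\qquad f_s(\theta)=\max_{a\in K}g_s(a,\theta).$$
Realizability gives $f_s(\theta^\star)=0$ at every state. Conversely, if $f_s(\theta)\ge0$ at the states visited by the greedy policy for $\theta$, then that policy earns at least the value that $\theta$ predicts.

A planner can therefore try the most optimistic parameter that has not been ruled out. If it meets a state with a negative residual, it records that state's Bellman equation and tries again. The issue is how often this can happen.

**Definition 4.1.** Let $\Lambda\ge1$. A **$(k,\Lambda)$-certificate** for $K$ is a polynomial $\Gamma$ of degree at most $k$ in the coefficients of an affine function $g$. Whenever $|g|\le1$ on $K$, it must satisfy

- **(C1)** $|\Gamma(g)|\le\Lambda\,|\max_Kg|$;
- **(C2)** $|\Gamma(g)|\ge|\max_Kg|^k$ if $\max_Kg<0$.

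With a certificate, a failure at $s$ yields the polynomial $\theta\mapsto\Gamma(g_s(\cdot,\theta))$. This polynomial is nonzero at the current candidate and zero at all later ones. Without noise, such polynomials are linearly independent, so there are at most $\binom{d+k}{k}$ failures.

### 4.1 The SupportPlan algorithm

The algorithm is a form of the greedy variant of TensorPlan suggested in a remark of Weisz et al. (2021b). It uses the certificate only to set its parameters. Assume $\delta\le H$, and put
$$\varepsilon=\frac{\delta}{8CH},\qquad\kappa=\frac{\varepsilon^k}{\Lambda},\qquad D=\binom{d+k}{k}.$$
Let $E$ be the least positive integer with $2^E>(1+4E/\kappa)^D$, so that $E=O(D\log(D/\kappa))$. Set
$$\eta=\frac{\kappa}{6E},\qquad n_1=\Big\lceil\frac1\varepsilon\ln\frac E\varepsilon\Big\rceil,\qquad\zeta=\frac{\varepsilon}{En_1H},\qquad n_2=\Big\lceil\frac{2(m+1)^2d}{\eta^2}\ln\frac{2(m+1)(d+1)}{\zeta}\Big\rceil .$$
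Ties are broken lexicographically.

**Estimate$(s)$.** Query each $(s,a_j)$ a total of $n_2$ times. Let $\hat r_j$ and $\hat\varphi_j$ be the average reward and average next feature vector. Return
$$\hat g(a,\theta)=\frac1C\sum_{j=0}^mb_j(a)\big(\hat r_j+\langle\hat\varphi_j-\varphi(s),\theta\rangle\big).$$

**Init$(s_1)$.** Start with an empty list. For $\tau=1,\dots,E$:

1. Let $\theta_\tau$ maximize $\langle\varphi(s_1),\theta\rangle$ subject to $\|\theta\|_2\le B$ and $|\max_a\hat g(a,\theta)|\le2\eta$ for every listed $\hat g$.
2. Simulate $n_1$ episodes from $s_1$. At each state, call Estimate and play an action maximizing $\hat g(\cdot,\theta_\tau)$. If the maximum is below $-\varepsilon-\eta$, declare a *failure*, add $\hat g$ to the list, and go to the next $\tau$.
3. If there was no failure, return $\theta^+=\theta_\tau$.

If step 1 is infeasible or the loop ends, return $\theta^+=0$.

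**GetAction$(s)$.** At the first stage, run Init$(s)$ and store $\theta^+$. At every stage, call Estimate$(s)$ and return an action maximizing $\hat g(\cdot,\theta^+)$.

**Theorem 4.2.** *Let $K$ have a $(k,\Lambda)$-certificate. Then SupportPlan is $\delta$-sound for every $K$-affine MDP that is $B$-realizable with misspecification at most $\eta/2$. Up to factors polylogarithmic in $m,H,D$ and $1/\kappa$, its query-cost is at most*
$$m^3dH\Lambda^2\binom{d+k}{k}^3\Big(\frac{8(1+2B)H}{\delta}\Big)^{2k+1}.$$

The dimension of the action set does not enter the exponent. For a fixed action set, a qualitative condition is enough.

**Corollary 4.3.** *Suppose that a polynomial in the coefficients of $g$ vanishes whenever $g$ supports $K$, and is nonzero whenever $g<0$ on $K$. Then $K$ is tractable.*

Both results are proved in Appendix B, together with the following examples.

**Proposition 4.4.**

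1. *If $\operatorname{conv}K$ is a polytope with at most $A$ vertices, then $K$ has an $(A,1)$-certificate.*
2. *If $p=q/(q-1)$ is an even integer, then the $\ell_q$ ball of any dimension has a $(p,p)$-certificate. In particular, every ellipsoid has a $(2,2)$-certificate.*
3. *If $K_i$ has a $(k_i,\Lambda_i)$-certificate for $i\le r$, then $\bigcup_iK_i$ has a $(\sum_ik_i,\prod_i\Lambda_i)$-certificate.*

Item 1 recovers TensorPlan's guarantee for realizable $v^\star$, up to a polynomial. Items 2 and 3 cover hybrid systems with a constant number of modes, each with its own ellipsoid of inputs.

## 5 Four dichotomies

Ellipsoids below are solid and full-dimensional.

**Theorem 5.1.** *In each case below, the set or family is tractable if the stated condition holds, and exponentially hard otherwise.*

- **(a)** *$K$ is a compact intersection of finitely many closed halfspaces and ellipsoids, with nonempty interior. The condition is that $K$ is a polytope or an ellipsoid.*
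- **(b)** *$K$ is a finite union of arcs $\psi([-1,1])$ with $\psi:\mathbb R\to\mathbb R^m$ polynomial. The condition is that $\operatorname{conv}K$ is a polytope.*
- **(c)** *$\mathcal K$ consists of the unit $\ell_q$ balls of all dimensions, for a fixed $q\in[1,\infty]$. The condition is that the conjugate exponent of $q$ is an even integer.*
- **(d)** *$\mathcal K$ consists of all finite action sets contained in a fixed semialgebraic set $K_0$. The condition is that $K_0$ lies in finitely many lines.*

The hard sets in (a) are dense, which gives a statement about general convex bodies.

**Corollary 5.2.** *For $m\ge2$, the tractable convex bodies in $\mathbb R^m$ form a dense but meagre set in the Hausdorff metric.*

The proofs are in Appendix C.

## 6 Related work

**Planning with linear optimal values.** Weisz et al. (2021a) proved an exponential lower bound with exponentially many actions. Weisz et al. (2022) reduced the number of actions to $\min(d^{1/4},H^{1/2})$. We use two of their ideas: values that shrink geometrically until Bernoulli noise hides them, and rounds in which the agent spells out a vertex of a hypercube. In their MDPs the action set grows with the hidden vector. Our flattening and substitution phases allow a prescribed action set, such as a fixed planar one.

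Our upper bound follows the scheme of Weisz et al. (2021b), and its counting step is a form of the eluder argument (Russo and Van Roy, 2013). What it adds is the certificate. TensorPlan also competes with any deterministic policy whose value function is linear, whereas we treat only $v^\star$.

**Large action sets under further assumptions.** Polynomial bounds are known under several additional assumptions:

- deterministic rewards and transitions (Wen and Van Roy, 2013);
- a suboptimality gap (Li et al., 2021);
- linear $v^\star$ and $q^\star$, with both feature maps known everywhere (Du et al., 2021);
- expert advice (Amortila et al., 2022);
- entropy regularization (Foster et al., 2025);
- Bellman completeness (for example, Mhammedi et al., 2026).

Fitted value iteration for control-affine systems is used in practice (Lutter et al., 2021). We know of no earlier polynomial bound for a curved action set under realizability of $v^\star$ alone.

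**Geometric tools.** The condition of Corollary 4.3 is a dual form of the notion of an algebraic interior (Helton and Vinnikov, 2007). The peaked function in Appendix A comes from a small-bias set (Naor and Naor, 1993). The special role of even $p$ is classical in the geometry of $L_p$ spaces. It gives a similar dichotomy for subspace sketches (Li et al., 2020).

## 7 Conclusions and discussion

Under linear realizability of $v^\star$, neither the cardinality nor the dimension of the action set decides whether planning is tractable. A Euclidean ball of any dimension is easy, and one bounded input with a quadratic cost is hard.

Our criteria do not decide every action set. Consider the half-body $\{a_1^4+a_2^4\le1,\ a_2\ge0\}$. It has no certificate, because a polynomial that vanishes on the upper tangents of the quartic vanishes on all its tangents. Theorem 3.1 does not apply either, because the quartic is not a rational curve. We do not know the complexity of this set.

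There are three further limits. We have not optimized the exponents. The weights $\rho(s)$ in Theorem 3.2 are zero at some states and exponentially small at others, so the theorem does not address uniformly strongly convex costs. Finally, SupportPlan is efficient only in queries. Computational hardness is known even for a constant number of actions (Kane et al., 2022).

## Appendix A. Proofs of the lower bounds

### A.1 Flattening steps

Fix integers $N\ge2$ and $k\ge1$, and reals $\varepsilon\in(0,1]$ and $R\ge1$. Let $Z=\{\pm1\}^N$ and $\chi_S(z)=\prod_{i\in S}z_i$. Expectations over $z$ are uniform on $Z$. Put
$$\xi=\frac1{4N(1+N+R/\varepsilon)},\qquad J=\Big\lceil\frac{2(N+1)}\xi\Big\rceil,\qquad T=\Big\lceil\frac1\varepsilon\ln\frac1\xi\Big\rceil .$$

Draw $S_1,\dots,S_J\subseteq\{1,\dots,N\}$ independently and uniformly, and let
$$\omega(y)=\Big(\frac1J\sum_{j=1}^J\chi_{S_j}(y)\Big)^2 .$$
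For $y\ne\mathbf 1$, the summands are independent uniform signs. Hoeffding's inequality gives $\Pr(\omega(y)>\xi)\le2e^{-J\xi/2}<2^{-N}$. We may therefore fix the sets so that
$$\omega(\mathbf 1)=1,\qquad0\le\omega(y)\le\xi\quad\text{for }y\ne\mathbf 1.\tag{2}$$

Write $\omega_w(z)=\omega(w_1z_1,\dots,w_Nz_N)$. Let $\Omega$ be the collection of symmetric differences of four of the $S_j$, with repetition allowed. It contains $\emptyset$ and the Fourier supports of $\omega_w$ and $\omega_w^2$, and $|\Omega|\le J^4$.

**Definition A.1.** A **flattening step at $w\in Z$ with leakage $\beta$** consists of finitely many functions $e_i:Z\to\mathbb R$, a probability vector $(p_i(a))_i$ that is affine in $a\in K$, and a continuous function $\operatorname{cost}:K\to[0,1]$. They must satisfy the following.

- **(F1)** $e_i(w)\in[-1,-\varepsilon]$, and $|e_i(z)|\le R\xi$ for $z\ne w$.
- **(F2)** The function $\sigma_w(z)=\max_{a\in K}\{\sum_ip_i(a)e_i(z)-\operatorname{cost}(a)\}$ has $|\sigma_w|\le1$ and $\mathbb E_z|\sigma_w(z)|\le\beta$.
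- **(F3)** Each $e_i$ lies in the span of the $\chi_{S\triangle Y}$ with $S\in\Omega$ and $|Y|\le k$.

### A.2 From flattening steps to hard MDPs

**Lemma A.2.** *Suppose that every $w\in Z$ has a flattening step with leakage $\beta$. Then there are $B$-realizable MDPs $(M_z)_{z\in Z}$ with*
$$H=N(2N+T)+1,\qquad d\le2NJ^4(N+1)^k,\qquad B=H\sqrt d .$$
*They share a finite state space, a feature map and a transition kernel that is affine in $a$. At each state, the mean reward is a term that does not depend on $a$, minus a nonnegative multiple of $\operatorname{cost}(a)$ that does not depend on $z$. If a planner with query-cost $Q$ is $1/8$-sound for every $M_z$, then*
$$Q+1\ge\frac1{2H(\beta+2^{-N})}.$$

*Proof.* **States and labels.** The states form a tree. Each state $s$ has a label $V_s:Z\to\mathbb R$. We define auxiliary rewards $r_z(s,a)\in[-2,2]$ such that, with $V_\bot=0$,
$$V_s(z)=\max_{a\in K}\Big\{r_z(s,a)+\sum_{s'}P_{sa}(s')V_{s'}(z)\Big\}\qquad\text{for all }s\text{ and }z.\tag{3}$$

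Fix an affine function $\alpha:K\to[0,1]$ that attains both $0$ and $1$. A *choice state* has reward $r_z=0$ and two children, reached with probabilities $\alpha(a)$ and $1-\alpha(a)$. At such a state, (3) says that the label is the pointwise maximum of the children's labels. Let $\operatorname{dist}_j(w,z)$ count the indices $i\le j$ with $w_i\ne z_i$.

There are $N$ rounds. Each starts at a state with label
$$V=\mu+\lambda F,$$
where $\mu\le0$, $\lambda\in(0,1]$, and $F:Z\to[0,1]$ has degree at most one. At the root, $\mu=0$, $\lambda=1$ and $F\equiv1$.

*Phase 1: guessing.* This phase has $N$ choice states on each path, and they select $w_1,\dots,w_N$ in turn. After $j$ selections the label is
$$V(z)=\mu+\lambda\big[\omega(w_1z_1,\dots,w_jz_j,1,\dots,1)F(z)-\xi\operatorname{dist}_j(w,z)\big].$$
For $j=0$ this is $\mu+\lambda F$.

Fix $z$. The child with $w_{j+1}=z_{j+1}$ has the same value at $z$ as its parent. For the other child, the first term in the bracket is at most $\xi$ by (2), and it was nonnegative before. The second term falls by $\xi$. So that child's value is no larger than the parent's, and (3) holds.

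*Phase 2: flattening.* This phase has $T$ steps. Its labels have the form
$$V=\mu+\lambda\big[U-\xi\operatorname{dist}_N(w,\cdot)\big],$$
starting with $U=\omega_wF$. At such a state put $u=U(w)$, and use the flattening step at $w$. With probability $p_i(a)$ the process moves to a child in which $U$ is replaced by $U+ue_i$. The reward is
$$r_z(s,a)=-\lambda u\big(\operatorname{cost}(a)+\sigma_w(z)\big).$$

Initially $u=F(w)\in[0,1]$. By (F1), each step multiplies $u$ by a number in $[0,1-\varepsilon]$. Hence $\lambda u\in[0,1]$ and $|r_z|\le2$. Equation (3) follows from the definition of $\sigma_w$.

On every path, the values of $u$ in this phase sum to at most $1/\varepsilon$. At the end of the phase we therefore have $0\le U(w)\le(1-\varepsilon)^T\le\xi$, and $|U(z)|\le\xi+R\xi/\varepsilon$ for $z\ne w$. So $W=U-\xi\operatorname{dist}_N(w,\cdot)$ satisfies
$$|W(z)|\le\xi(1+R/\varepsilon+N)=\frac1{4N}\qquad\text{for all }z\in Z.\tag{4}$$

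*Phase 3: substitution.* This phase has $N$ choice states on each path, and they select $y_1,\dots,y_N$. After $j$ selections the label is
$$V(z)=\mu+\lambda\Big[W(y_1,\dots,y_j,z_{j+1},\dots,z_N)-\frac{\operatorname{dist}_j(y,z)}{2N}\Big].$$
The child with $y_{j+1}=z_{j+1}$ again has the same value at $z$ as its parent. For the other child, the first term rises by at most $1/(2N)$ by (4), and the second falls by $1/(2N)$. So (3) holds.

At $j=N$ the label is $\mu'+\lambda'F'$, where
$$\mu'=\mu+\lambda\big(W(y)-\tfrac12\big),\qquad\lambda'=\frac\lambda2,\qquad F'=1-\frac{\operatorname{dist}_N(y,\cdot)}N .$$
Since $\mu-\frac34\lambda\le\mu'\le\mu$, this label has the form required to start the next round.

*The last stage.* After $N$ rounds the process is at stage $H$. The label is $\mu+2^{-N}F$ with $\mu\in[-3/2,0]$. Here we set $r_z(s,a)=V_s(z)$ and move to $\bot$. This completes the proof of (3).

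**Realizability.** In $M_z$, rewards are Bernoulli with mean $\frac12+\frac14r_z(s,a)$, independent of the transition. By (3) and backward induction, a state $s$ of stage $h$ has optimal value
$$v_z^\star(s)=\frac{H-h+1}2+\frac{V_s(z)}4 .$$

Let $\mathcal J$ consist of the sets $(S\cap I)\triangle Y$, where $S\in\Omega$, $|Y|\le k$, and $I$ is one of the $2N$ prefixes and suffixes of $\{1,\dots,N\}$. Then $d:=|\mathcal J|\le2NJ^4(N+1)^k$.

Fixing the coordinates outside $I$ turns $\chi_S$ into $\pm\chi_{S\cap I}$. Together with (F3), this shows that every label lies in the span of $\{\chi_S:S\in\mathcal J\}$. So does the constant function.

Let $\varphi(s)$ be the vector of Fourier coefficients of $z\mapsto v_z^\star(s)/H$, and let $\theta_z=(H\chi_S(z))_{S\in\mathcal J}$. Then $v_z^\star(s)=\langle\varphi(s),\theta_z\rangle$ and $\|\theta_z\|_2=H\sqrt d$. Since $v_z^\star(s)\in[0,H]$, Parseval's identity gives $\|\varphi(s)\|_2\le1$.

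**Indistinguishability.** Define $r_\varnothing(s,a)$ to be $0$ at choice states, $-\lambda u\operatorname{cost}(a)$ in Phase 2, and $\mu$ at the last stage. Put $\beta'=\beta+2^{-N}$. For every $(s,a)$,
$$-2\le r_\varnothing(s,a)\le0,\qquad\mathbb E_z|r_z(s,a)-r_\varnothing(s,a)|\le\beta'.\tag{5}$$
Let $M_\varnothing$ be the MDP with mean rewards $\frac12+\frac14r_\varnothing$. If the planner asks for more than $Q$ queries on $M_\varnothing$, we stop it and play a fixed action from then on.

Couple the runs on $M_z$ and $M_\varnothing$ by using the same random numbers for the planner, the transitions and the rewards. Here a reward is $1$ when a fresh uniform variable falls below its mean. The runs agree until some query returns different rewards. The probability $\pi_z$ of this event is at most
$$\frac14\,\mathbb E^{M_\varnothing}\sum_{\text{queries }(s,a)}|r_z(s,a)-r_\varnothing(s,a)| .$$
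The run on $M_\varnothing$ does not depend on $z$, so (5) gives $\mathbb E_z\pi_z\le Q\beta'/4$.

Let $G_z$ be the sum of $r_z$ along the episode actually played from the root. Since $|G_z|\le2H$, another use of (5) gives
$$\mathbb E_z\mathbb E^{M_z}G_z\le\mathbb E_z\mathbb E^{M_\varnothing}G_z+4H\,\mathbb E_z\pi_z\le H\beta'+HQ\beta'.$$

The planner's value in $M_z$ is $H/2+\mathbb E^{M_z}G_z/4$, and the optimal value is $H/2+1/4$. Soundness therefore requires $\mathbb E^{M_z}G_z\ge1/2$ for every $z$. Hence $H\beta'(Q+1)\ge1/2$. The argument placed no restriction on which states are queried. ∎

### A.3 Proof of Theorem 3.2

Take $K=[-1,1]$, $\alpha(a)=(1+a)/2$, $\varepsilon=1/4$ and $R=k=1$. Define
$$e_\pm=-\tfrac12\omega_w^2\pm\xi\omega_w,\qquad p_\pm(a)=\frac{1\pm a}2,\qquad\operatorname{cost}(a)=\tfrac12\xi^2a^2 .$$
Conditions (F1) and (F3) follow from (2), the bound $\xi\le1/4$ and the definition of $\Omega$. Moreover,
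$$\sum_\pm p_\pm(a)e_\pm(z)-\operatorname{cost}(a)=-\tfrac12\big(\omega_w(z)-\xi a\big)^2 .$$
For $z\ne w$, the action $a=\omega_w(z)/\xi$ is feasible, so $\sigma_w(z)=0$. For $z=w$, the input saturates and $\sigma_w(w)=-(1-\xi)^2/2$. Thus (F2) holds with $\beta=2^{-N}$.

Lemma A.2 gives $d,H,B\le N^{O(1)}$ and $Q+1\ge2^N/(4H)$. Take $N=\lfloor n^{c'}\rfloor$ for a small $c'>0$. ∎

### A.4 Proof of Theorem 3.4

Let $g$ be the notch. We first write $g(a,\cdot)$ as a mixture of polynomials that are *all* negative at $x=1$. This is needed because a planner with a simulator can continue from whichever outcome it likes.

Put
$$t(a)=\frac{2+2g(a,1)+\varepsilon}{2-\varepsilon}\in[0,1].$$
Use the following $2m+4$ polynomials $g_i(x)$ and probabilities $p_i(a)$:

- the constant $-\varepsilon$, with probability $t(a)/2$;
- the constant $-2$, with probability $(1-t(a))/2$;
- for $j=0,\dots,m$ and each sign, the polynomial $-\varepsilon\pm2(m+1)\big(g(a_j,x)-g(a_j,1)\big)$, with probability $\dfrac{1\pm b_j(a)}{4(m+1)}$.

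The probabilities are affine in $a$, are nonnegative by (1), and sum to one. The first two outcomes contribute $g(a,1)+\varepsilon/2$ to the mean. By (1), the others contribute $-\varepsilon/2+g(a,x)-g(a,1)$. Therefore
$$\sum_ip_i(a)g_i(x)=g(a,x),\qquad g_i(1)\in[-2,-\varepsilon],\qquad|g_i|\le4m+5\ \text{ on }X_N.$$

Apply Section A.1 with $\varepsilon/2$ in place of $\varepsilon$ and with $R=2m+3$. Take $\operatorname{cost}\equiv0$ and
$$e_i(z)=\tfrac12\,\omega_w(z)\,g_i(\langle w,z\rangle/N).$$
Conditions (F1) and (F3) hold. Since $\omega_w\ge0$,
$$\sigma_w(z)=\tfrac12\,\omega_w(z)\max_{a\in K}g(a,\langle w,z\rangle/N).$$
For uniform $z$, the variable $\langle w,z\rangle/N$ has the law of $X$, so (F2) holds. Lemma A.2 now gives the theorem, because $J$ and $T$ are polynomial in $Nm/\varepsilon$. ∎

### A.5 Proof of Theorem 3.1

Change $x$ affinely so that $g(\cdot,x)$ supports $K$ for $|x|\le x_0$, where $0<x_0<1/2$, and misses $K$ at $x=1$. Then $g(\cdot,1)$ has constant sign on $K$. If that sign is positive, multiply $g$ by $1-2x$. Finally, scale $g$ so that $|g|\le1$ on $K\times[-1,1]$.

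Hoeffding's inequality gives $\Pr(|X|>x_0)\le2e^{-Nx_0^2/2}$. So for every $N$, the function $g$ is an $(N,k,\varepsilon,2e^{-Nx_0^2/2})$-notch, with $k$ and $\varepsilon$ independent of $N$. Apply Corollary 3.5. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Theorem 4.2

**Concentration.** Call an estimate at $s$ *accurate* if $|\hat g(a,\theta)-g_s(a,\theta)|\le\eta$ for all $a\in K$ and $\|\theta\|_2\le B$.

Let $\nu=\eta/((m+1)\sqrt d)$. By Hoeffding's inequality and the choice of $n_2$, with probability at least $1-\zeta$ all $(m+1)(d+1)$ coordinates of the averages are within $\nu$ of their means. In that case (1) bounds the error by $(m+1)(1+B\sqrt d)\nu/C\le\eta$.

Init makes at most $En_1H$ estimates. The event $\mathcal E$ that all of them are accurate therefore has probability at least $1-\varepsilon$.

**Optimism.** The Bellman equation and the bound on the misspecification give $|f_s(\theta^\star)|\le\eta$ at every state. On $\mathcal E$, the parameter $\theta^\star$ is thus always feasible in step 1, and
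$$\langle\varphi(s_1),\theta_\tau\rangle\ge v^\star(s_1)-\eta/2 .\tag{6}$$

**Number of failures.** Suppose that $\mathcal E$ holds and all $E$ iterations fail, at states $s^{(1)},\dots,s^{(E)}$. Define the $E\times E$ matrix
$$M_{ij}=\Gamma\big(g_{s^{(i)}}(\cdot,\theta_j)\big)/\Lambda .$$
Each row lists the values at $\theta_1,\dots,\theta_E$ of a polynomial of degree at most $k$. So the rows lie in a subspace of dimension at most $D$.

Accuracy gives $f_{s^{(i)}}(\theta_i)<-\varepsilon$, and $|f_{s^{(i)}}(\theta_j)|\le3\eta$ for $j>i$. By (C1) and (C2),
$$|M_{ij}|\le1,\qquad|M_{ii}|\ge\kappa,\qquad|M_{ij}|\le\frac\kappa{2E}\quad\text{for }j>i .$$

Consider the $2^E$ sums of subsets of the rows. Each has sup-norm at most $E$. Take two distinct subsets, and let $i$ be the largest index on which they differ. Their sums differ in coordinate $i$ by at least $\kappa-(E-1)\kappa/(2E)>\kappa/2$.

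The balls of radius $\kappa/4$ around these sums are therefore disjoint. Comparing volumes in the subspace gives $2^E\le(1+4E/\kappa)^D$, contrary to the choice of $E$. Hence, on $\mathcal E$, some iteration has no failure.

**Value.** Let $\pi_\theta$ be the randomized policy that calls Estimate at each state and maximizes $\hat g(\cdot,\theta)$. Let $\operatorname{fail}(\theta)$ be the probability that one episode of $\pi_\theta$ from $s_1$ meets the failure condition.

Given the past, iteration $\tau$ passes with probability $(1-\operatorname{fail}(\theta_\tau))^{n_1}$. The probability that some iteration passes while $\operatorname{fail}(\theta_\tau)>\varepsilon$ is therefore at most $Ee^{-\varepsilon n_1}\le\varepsilon$.

For fixed $\theta$, telescoping along the episode $(S_h,A_h)_{h\le H}$ gives
$$v^{\pi_\theta}(s_1)=\langle\varphi(s_1),\theta\rangle+C\sum_{h=1}^H\mathbb E\,g_{S_h}(A_h,\theta).$$
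The quantity $g_{S_h}(A_h,\theta)$ is always at least $-1$. It is at least $-\varepsilon-2\eta$ if the estimate at $S_h$ is accurate and the failure condition is not met. Hence
$$v^{\pi_\theta}(s_1)\ge\langle\varphi(s_1),\theta\rangle-CH\big(\varepsilon+2\eta+\zeta+\operatorname{fail}(\theta)\big).$$

Combine this with (6), using $\eta\le\varepsilon/6$ and $\zeta\le\varepsilon$. With probability at least $1-2\varepsilon$ over Init, the policy $\pi_{\theta^+}$ loses at most $4CH\varepsilon$. Otherwise it loses at most $H$. The expected loss is at most $6CH\varepsilon\le\delta$.

**Query-cost.** The planner makes at most $(En_1+1)H\big((m+1)n_2+1\big)$ queries. Substituting the parameters gives the stated bound. ∎

### B.2 Proof of Corollary 4.3

Let $\Gamma$ be the given polynomial, and give affine functions the sup-norm on $K$. The function $g-\max_Kg$ supports $K$, so it is a zero of $\Gamma$. Since $\Gamma$ is Lipschitz on bounded sets, (C1) holds for some $\Lambda$.

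If $\max_Kg<0$, then every function at distance less than $|\max_Kg|$ from $g$ is negative on $K$. So $g$ is at distance at least $|\max_Kg|$ from the zero set of $\Gamma$.

Łojasiewicz's inequality (Bochnak et al., 1998) states that on a compact set, $|\Gamma(g)|\ge c\operatorname{dist}(g,\Gamma^{-1}(0))^r$ for some $c,r>0$. Thus $\Gamma/c$ is a $(k,\Lambda')$-certificate for any integer $k\ge\max(r,\deg\Gamma)$ and some $\Lambda'$. Apply Theorem 4.2. ∎

### B.3 Proof of Proposition 4.4

1. Let $\Gamma(g)$ be the product of the values of $g$ at the vertices. One factor equals $\max_Kg$ and the others have modulus at most one, which gives (C1). If $\max_Kg<0$, then every factor has modulus at least $|\max_Kg|$, which gives (C2).

2. Write $g(a)=t+\langle y,a\rangle$. Then $\max_Kg=t+\|y\|_p$, and $|g|\le1$ means $|t|+\|y\|_p\le1$. Take
$$\Gamma(g)=t^p-\sum_iy_i^p=(-t)^p-\|y\|_p^p .$$
The map $x\mapsto x^p$ is $p$-Lipschitz on $[-1,1]$, which gives (C1). If $\max_Kg<0$, then $-t=\|y\|_p+|\max_Kg|$, which gives (C2). Certificates are preserved by affine changes of coordinates, so the case $p=2$ covers ellipsoids.

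3. Multiply the certificates and argue as in item 1. ∎

## Appendix C. Proofs of the dichotomies

The tractable cases of Theorem 5.1 follow from Proposition 4.4 and Theorem 4.2. For (d), note that a finite subset of $r$ lines has a convex hull with at most $2r$ vertices. It remains to prove hardness.

We use three standard facts about semialgebraic sets (Bochnak et al., 1998). A set defined from semialgebraic sets by a first-order formula is semialgebraic. An infinite semialgebraic subset of $\mathbb R$ contains an interval. Every semialgebraic set is a finite union of connected analytic manifolds.

### C.1 Halfspaces and ellipsoids

Suppose that $K$ is neither a polytope nor an ellipsoid, so $m\ge2$. Discard redundant constraints one at a time. At least one ellipsoid remains, and we may take it to be the unit ball.

The intersection $K'$ of the other constraints contains a point outside the ball. The segment from an interior point of $K$ to that point crosses the unit sphere at a point $e$ in the interior of $K'$. So $K$ contains all unit vectors near $e$.

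Since $K$ is convex and is not the ball, some unit vector $e'$ lies outside $K$. By compactness, $\max_{a\in K}\langle a,e'\rangle<1$.

Identify a plane through $0,e,e'$ with $\mathbb C$, so that $e=1$ and $e'=\exp(i\vartheta)$. Put
$$y(x)=\big(1-x+x\exp(i\vartheta/2)\big)^2,\qquad g(a,x)=\langle a,y(x)\rangle-|y(x)| .$$
Both $y(x)$ and $|y(x)|$ are quadratic polynomials in the real variable $x$. For $x$ near $0$ we have $y(x)/|y(x)|\in K$, so $g(\cdot,x)$ supports $K$. At $x=1$ we have $y(1)=e'$, so $g(\cdot,1)$ misses $K$. Theorem 3.1 applies. ∎

### C.2 Polynomial arcs

Klee (1959) proved that a compact convex set is a polytope if all its two-dimensional projections are polygons. So there is a linear map $L:\mathbb R^m\to\mathbb R^2$ such that $\operatorname{conv}(LK)$ has infinitely many extreme points.

These points lie in $LK$, so infinitely many lie on one projected arc $\gamma=L\circ\psi$. This arc is not contained in a line. Put
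$$g(a,x)=\det\big(\gamma'(x),\,La-\gamma(x)\big).$$

Suppose that $|x|<1$, $\gamma'(x)\ne0$ and $\gamma(x)$ is extreme. Then a supporting line at $\gamma(x)$ must be the tangent line. After changing the sign of $g$ if necessary, $g(\cdot,x)$ therefore supports $K$ for infinitely many $x$. The set of such $x$ is semialgebraic, so it contains an interval.

After a linear change of coordinates in the plane, the components of $\gamma$ have degrees $1\le d_1<d_2$. Then $\det(\gamma'(x),\gamma(x))$ has degree exactly $d_1+d_2-1\ge d_2$. On the other hand, $\det(\gamma'(x),La)=O(x^{d_2-1})$ uniformly over $a\in\operatorname{conv}K$. So $g(\cdot,x)$ misses $K$ for large $x$, and Theorem 3.1 applies. ∎

### C.3 The $\ell_q$ balls

Let $p$ be the conjugate exponent.

**The case $p=\infty$.** Index $N$ coordinates by the points $x'\in X_N\setminus\{1\}$, and put
$$g(a,x)=\tfrac12\Big(\sum_{x'}a_{x'}\big(1-\tfrac14(x-x')^2\big)-1\Big).$$
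For $x\in X_N$, its maximum over the $\ell_1$ ball is $-\frac18\min_{x'}(x-x')^2$. So $g$ is an $(N,2,1/(2N^2),2^{-N})$-notch.

**The case of finite $p$ that is not an even integer.** Let
$$\gamma_j=\frac1\pi\int_{-\pi/2}^{\pi/2}|\cos t|^p\cos(2jt)\,dt$$
be the Fourier coefficients of the $\pi$-periodic function $|\cos t|^p$. Integrating the derivative of $\cos^{p+1}(t)\sin((2j+1)t)$ over this interval gives
$$(2j+p+2)\gamma_{j+1}=(p-2j)\gamma_j .$$
Since $\gamma_0>0$ and $p$ is not even, no $\gamma_j$ vanishes. The same recurrence shows that $|\gamma_j|$ is of order $|j|^{-p-1}$.

Fix a smooth $\pi$-periodic function $b$ with values in $[0,1]$ that vanishes on $[-1,1]$ and has $b(\pi/2)=1$. Its Fourier coefficients decay faster than any power. Dividing them by the $\gamma_j$ thus gives the Fourier coefficients of a continuous real function $\tilde b$.

Choose $\varepsilon_0\in(0,1)$ with $1/\gamma_0-\varepsilon_0\tilde b\ge0$. Then for all $\vartheta$,
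$$\frac1\pi\int_{-\pi/2}^{\pi/2}|\cos(t-\vartheta)|^p\Big(\frac1{\gamma_0}-\varepsilon_0\tilde b(t)\Big)dt=1-\varepsilon_0b(\vartheta).$$

Put $\vartheta(x)=2\arctan x$, and consider this identity at the $N+1$ points $x\in X_N$. By Carathéodory's theorem for cones, there are weights $\lambda_j\ge0$ and angles $t_j$ such that
$$\sum_{j=0}^N\lambda_j|\cos(t_j-\vartheta(x))|^p=1-\varepsilon_0b(\vartheta(x))\qquad\text{for }x\in X_N .$$

Define quadratic polynomials
$$y_j(x)=\lambda_j^{1/p}\big((1-x^2)\cos t_j+2x\sin t_j\big)=\lambda_j^{1/p}(1+x^2)\cos(t_j-\vartheta(x)).$$
On the $\ell_q$ ball of dimension $N+1$, let $g(a,x)=\frac14\big(\langle a,y(x)\rangle-1-x^2\big)$. For $x\in X_N$ we have $|g|\le1$ and
$$\max_ag(a,x)=\frac{1+x^2}4\Big[\big(1-\varepsilon_0b(\vartheta(x))\big)^{1/p}-1\Big].$$
This is zero for $|x|\le1/2$. At $x=1$ it equals $-\varepsilon$, for some $\varepsilon>0$ that depends only on $p$. So $g$ is an $(N,2,\varepsilon,2e^{-N/8})$-notch.

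In both cases Corollary 3.5 applies. ∎

### C.4 Finite subsets of a semialgebraic set

Suppose that $K_0$ does not lie in finitely many lines. Then one of its analytic pieces is not contained in a line. That piece contains a smooth arc whose first two derivatives are linearly independent at some point. An affine map $L$ to the plane sends a short part of this arc to a graph $(t,t^2+e(t))$ with $e(t)=o(t^2)$.

Given $N$, rescale the two coordinates by $1/h$ and $1/h^2$ for a small $h>0$. We may then assume that the graph is defined for $|t|\le2$, and that $|e(t)|\le1/(8N^2)$ there. Put
$$g(a,x)=2x(La)_1-(La)_2-x^2+\frac1{4N^2}.$$
At the point of the arc with parameter $t$, this equals $1/(4N^2)-(t-x)^2-e(t)$. It is positive at $t=x$, and at most $-1/(2N^2)$ when $|t-x|\ge1/N$.

For each $x\in X_N\setminus\{1\}$, choose a zero $t_x\in(x,x+1/N)$. Let $K\subset K_0$ consist of the $N$ corresponding points. For $x\in X_N$ and $x'\ne x$ we have $|t_{x'}-x|\ge1/N$.

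Hence $\max_Kg(\cdot,x)$ is zero for $x\in X_N\setminus\{1\}$, and at most $-1/(2N^2)$ for $x=1$. So $g/5$ is an $(N,2,1/(10N^2),2^{-N})$-notch for $K$, and Corollary 3.5 applies. ∎

### C.5 Proof of Corollary 5.2

Polytopes are dense and tractable. Now intersect a polytope with a ball centred at an interior point, with radius slightly less than the distance to the farthest vertex. The result has both a flat and a spherical boundary patch, so it is a hard set of Theorem 5.1(a). These sets are therefore dense as well.

Let $\mathcal U_j$ be the set of bodies that have an $(N,2,1/N,2^{-\sqrt N})$-notch for some $N\ge j$. By Sections C.1 and A.5, each of the hard sets above has $(N,2,\varepsilon,e^{-\Omega(N)})$-notches with a fixed $\varepsilon$.

Take $N$ large and halve the notch. The three inequalities required for membership in $\mathcal U_j$ then hold strictly, so they persist under small Hausdorff perturbations of the body. Thus every $\mathcal U_j$ contains a dense open set.

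By Theorem 3.4, every $K\in\bigcap_j\mathcal U_j$ has $Q_K(n)\ge2^{n^c}$ for some $c>0$ and infinitely many $n$. The tractable bodies lie in the complement of this intersection, which is meagre. ∎
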